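# Representation Learning in Low-rank MDPs at the Cost of a Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free algorithms for low-rank MDPs can learn features that serve every reward in a given class. Their sample complexity is the entropy of that class multiplied by a power of the number of actions $K$. We show that the entropy can be replaced by the sample complexity of a two-sample test against the class, which is often polynomially smaller, and that this cost is necessary. Once the features are learned, the entropy is paid only for the planning data, with no factor of $K$. No reachability assumption is needed. For all rewards on $S$ states, features are learned from a number of episodes sublinear in $S$. For small $\varepsilon$, the cost of reward-free learning falls from $KS/\varepsilon^2$ to $(S+K\sqrt S)/\varepsilon^2$, and we prove a matching lower bound. These rates suppress the rank, the horizon and logarithms. The results are statistical, and the algorithm uses exhaustive search.

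## 1 Introduction

A pretrained representation is useful because it is chosen before anyone knows which task it will serve. The wider the family of possible tasks, the more valuable the representation, and the more data one expects it to need. In reinforcement learning the tasks are reward functions that share the same dynamics. Must an agent collect enough data to solve all of them before it can choose features that suit all of them?

Existing guarantees for low-rank MDPs do pay this price. FLAMBE (Agarwal et al., 2020) obtains its features by estimating the whole transition model. MOFFLE (Modi et al., 2021) needs only a feature class $\Phi$ and a reward class $\mathcal R$. Its main theorem assumes that every latent state can be reached with probability $\eta_{\min}$, and uses

$$\tilde O\left(\frac{H^6d^{11}K^{14}\log(|\Phi|/\delta)}{\eta_{\min}^5}+\frac{H^7d^3K^5\log(|\Phi||\mathcal R|/\delta)}{\varepsilon^2\eta_{\min}}\right)\tag{1}$$

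episodes, where $d$ is the rank and $H$ the horizon. Later work removed reachability and lowered the exponents. The product of $K$ and $\log|\mathcal R|$ remained, because these analyses estimate the Bellman backup of every candidate value function from uniformly random actions.

We certify features without estimating any backup. Suppose we weight the observed state-action pairs in two ways that give the same average feature vector. If the features are correct, the two weightings induce exactly the same distribution of next states. If the features miss an important backup, linear programming duality supplies two such weightings whose next-state distributions differ. Deciding between these cases is a two-sample test.

**Summary of contributions.**

- Section 2 defines the problem and its testing complexity. Section 3 discusses earlier work.
- Section 4 gives the algorithm, which alternates feature selection with exploration and then collects planning data.
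- Section 5 reduces feature selection to any two-sample test, used as a black box, and states the main theorem.
- Section 6 derives improved rates for rich reward classes.
- Section 7 shows that feature selection is at least as hard as testing, and that the rate $(S+K\sqrt S)/\varepsilon^2$ is optimal.
- Section 8 contains the proofs.

## 2 Problem Setting

An episodic MDP has a state space $\mathcal X$, a set $\mathcal A$ of $K$ actions, a fixed initial distribution, and transition kernels $T_h$ for $h=0,\dots,H-1$. We write $z=(x,a)$ and $(T_hv)(z)=\mathbb E[v(x_{h+1})\mid z_h=z]$. The letters $c,C$ denote positive absolute constants, and $\varepsilon,\delta\in(0,1)$.

**Definition 1.** The MDP has rank $d$ if $T_h(\cdot\mid z)=\langle\phi_h^*(z),\mu_h^*(\cdot)\rangle$, where $\phi_h^*(z)\in\mathbb R^d$, $\|\phi_h^*(z)\|_2\le1$, and $\|\int v\,d\mu_h^*\|_2\le\sqrt d$ for all $v:\mathcal X\to[0,1]$.

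**Assumption 1 (Realizability).** The agent knows finite classes $\Phi_h$ of maps into the unit ball of $\mathbb R^d$, with $\phi_h^*\in\Phi_h$. We write $|\Phi|=\max_h|\Phi_h|$.

The agent may also know a convex set $\mathcal P$ of distributions containing every $T_h(\cdot\mid z)$. Unless stated otherwise, $\mathcal P$ contains all distributions, which is the model-free setting.

**Learning goal.** Let $\mathcal R$ be a possibly infinite class of rewards $R=(R_h)$ with $R_h:\mathcal X\times\mathcal A\to[0,1]$. The guarantee of Modi et al. has two parts, which we treat separately.

1. *Representation.* Select $\bar\phi_h\in\Phi_h$ before any task is revealed. We call $\bar\phi$ *$\varepsilon$-sufficient* if every $R\in\mathcal R$ has an $\varepsilon$-optimal policy that depends on $x_h$ only through $(R_h(x_h,a),\bar\phi_h(x_h,a))_{a\in\mathcal A}$. The lower bound uses this weak requirement, while the upper bound provides linear approximation of backups.
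2. *Planning.* Collect a dataset from which $\varepsilon$-optimal policies can be computed simultaneously for all rewards in $\mathcal R$, or in a subclass.

Given $\psi:\mathcal X\times\mathcal A\to[-1,1]^d$, we use the normalized value functions

$$Q_h^{R,w}=\frac{R_h}H+\mathrm{clip}_{[0,(H-1-h)/H]}\langle\psi,w\rangle,\qquad \mathcal V_h(\mathcal R,\psi)=\Big\{\max_aQ_h^{R,w}(\cdot,a):R\in\mathcal R,\ w\in[-1,1]^d\Big\},$$

with $\mathcal V_H=\{0\}$. We measure errors under all policies, or under a state distribution $q$, by

$$\|g\|_h=\sup_\pi\mathbb E_\pi|g(z_h)|,\qquad [g]_q=\mathbb E_{x\sim q}\max_a|g(x,a)|.$$

**Definition 2 (Testing complexity).** A test for a class $\mathcal V$ receives $m$ independent samples from each of $P,Q\in\mathcal P$. With probability at least $1-\beta$, it must accept if $P=Q$ and reject if $\sup_{v\in\mathcal V}|Pv-Qv|\ge\alpha$. Let $\mathsf t(\mathcal V;\alpha,\beta)$ be the least $m$ for which such a test exists, and put

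$$\mathsf t_{\mathcal R}(\alpha,\beta)=\sup_{h\ge1,\ \psi}\mathsf t(\mathcal V_h(\mathcal R,\psi);\alpha,\beta).$$

## 3 Related Literature

**Model-free approaches.** RFOLIVE (Chen et al., 2022) removes reachability from reward-free learning. Its bound is linear in $K$ times the entropy of $\mathcal R$, and it does not select a representation. VoX (Mhammedi et al., 2023) finds a policy cover without reachability and is oracle-efficient. Running the selection objective of MOFFLE on that cover gives a representation, again at a cost proportional to $\log|\mathcal R|$.

**Model-based approaches.** FLAMBE and RAFFLE (Cheng et al., 2023) handle all rewards, but pay the entropy of a class containing $\mu^*$, multiplied by a power of $K$. Huang and Cheng (2026) obtain near-optimal rates for one known reward, given a model class.

| Result | Reachability | Representation | Planning for all rewards |
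|---|---|---|---|
| MOFFLE (second term of (1)) | Required | $K^5S/(\eta_{\min}\varepsilon^2)$ | $K^5S/(\eta_{\min}\varepsilon^2)$ |
| RAFFLE | No | $K^2S/\varepsilon^2$ | $K^2S/\varepsilon^2$ |
| RFOLIVE | No | Not provided | $KS/\varepsilon^2$ |
| **Corollary 1** | No | $K\sqrt S/\varepsilon^2$ | $(S+K\sqrt S)/\varepsilon^2$ |
| **Theorem 3 (lower bound)** | | | $(S+K\sqrt S)/\varepsilon^2$ |

*Table 1. Episodes for all state-dependent rewards on $S$ states, when $\varepsilon\le S^{-1/4}$. Polynomial factors in $d,H,\log|\Phi|$ and logarithms are suppressed. Earlier bounds are evaluated on a net of the rewards or of the possible $\mu^*$.*

**Related algorithmic approaches.** That two distributions can be compared with fewer samples than it takes to learn them goes back to Batu et al. (2000). Sharp rates are due to Chan et al. (2014) and Diakonikolas et al. (2021), and Canonne et al. (2018) treat discrete conditional independence. Jiang et al. (2015) select state abstractions by statistical tests. Our pairwise comparisons resemble the tournaments of Devroye and Lugosi (2001).

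Several of our tools are borrowed. Lemma 1 is a finite-rank form of the permutation-mixture bounds of Han and Niles-Weed (2024), and its proof follows their method. The exploration step adapts the optimistic confidence sets of Jin et al. (2021) and their reward-free use by Xie et al. (2023). We also use barycentric spanners (Awerbuch and Kleinberg, 2008): a compact set in a space of dimension at most $d$ contains $d$ points that express all its points with coefficients in $[-1,1]$. Our contribution is the reduction in both directions between representation learning and testing, and the rates that follow from it.

## 4 Main Algorithmic Framework

Let $J$ be the least positive integer with $J>d\log_2(1+d(44H^2J/\varepsilon)^2)$, and set

$$\xi=\frac{\varepsilon}{22H^2\sqrt J},\qquad\omega=\frac{\xi}{7dH}.$$

Let $N$ be the least positive integer with $N>dH\log_2(1+49H^2d^3(N+1)/\omega^2)$, and set

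$$\lambda=\frac\omega{7HN},\qquad\alpha=\frac\lambda{8d^2},\qquad\zeta=\frac{\lambda^2}{36d^2K}.$$

Then $J=\tilde O(d)$, $N=\tilde O(dH)$ and $\alpha=\tilde\Theta(\varepsilon/(H^5d^{9/2}))$. The sample size is $n=Kk$, with $k$ specified in Theorem 1. Each transition is collected in its own episode.

> **Algorithm 1.** Let $\Pi$ contain only the uniform policy. Repeat at most $N$ times:
>
> 1. Let $q_h$ be the law of $x_h$ under a uniformly chosen policy from the list $\Pi$, and let $\rho_h=q_h\times\mathrm{unif}(\mathcal A)$.
> 2. For $h=H-1,\dots,0$, draw $n$ transitions from $\rho_h$. Run Algorithm 2 with the class $\mathcal V_{h+1}(\mathcal R,\psi_{h+1})$ to obtain $\bar\phi_h$ and its normalized version $\psi_h$.
> 3. Draw $n$ new transitions from each $\rho_h$, and form $U_h$ and $\pi_g$ as defined below.
> 4. If $U_h(g)\le\omega$ for every $h$ and every small $g\in\mathcal E_h$, stop. Otherwise append $\pi_g$ to $\Pi$ for a violating $g$.

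**Exploration.** Steps 3 and 4 look for an error function that is small on the data but may be large under some policy. Define

$$\mathcal F_h=\{\mathrm{clip}_{[0,1]}\langle\phi,\theta\rangle:\phi\in\Phi_h,\ \|\theta\|_2\le\sqrt d\},$$

$$\mathcal E_h=\{\langle\psi_h,w\rangle+f-f':w\in[-2,2]^d,\ f,f'\in\mathcal F_h\}.$$

Functions in $\mathcal E_h$ are bounded by $3d$. Let $\hat{\mathbb E}_j$ denote the average over the layer-$j$ data of Step 3, and let $\mathcal L_j(f,V)=\hat{\mathbb E}_j(f(z)-V(x'))^2$. Call $g\in\mathcal E_h$ *small* if $\hat{\mathbb E}_h\max_a|g(x,a)|\le2\lambda$.

A *chain* for $g\in\mathcal E_h$ is a sequence $f_j\in\mathcal F_j$, $j<h$, such that

$$\mathcal L_j(f_j,V_{j+1})\le\min_{f\in\mathcal F_j}\mathcal L_j(f,V_{j+1})+\zeta,$$

where $V_h=\max_a|g(\cdot,a)|/(3d)$ and $V_j=\max_af_j(\cdot,a)$ for $j<h$. Let $U_h(g)$ be the maximum of $3d\,\hat{\mathbb E}_0V_0(x)$ over chains. The policy $\pi_g$ is greedy for a maximizing chain before layer $h$, maximizes $|g|$ at layer $h$, and is uniform afterwards.

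**Planning in downstream tasks.** After Algorithm 1 stops, we collect data at each layer $h$ as follows. Start with $\Sigma=\frac{\xi^2}{4d}I$. While some $w\in[-2,2]^d$ satisfies

$$U_h(\langle\psi_h,w\rangle)\ge\|w\|_\Sigma+2\xi,\tag{2}$$

draw a batch of $n_{\rm plan}$ layer-$h$ transitions using $\pi_{\langle\psi_h,w\rangle}$, up to a limit of $J$ batches. For batch $i$, record $\sigma_i=\mathrm{sign}\langle\psi_h,w\rangle$ and the batch average $\hat m_i$ of $\sigma_i(z)\psi_h(z)$. Then add $\hat m_i\hat m_i^\top$ to $\Sigma$.

Let $\hat b_i(v)$ be the batch average of $\sigma_i(z)v(x')$. Given a reward $R$, the planner sets $\hat V_H=0$ and computes backwards

$$\hat w_h\in\arg\min_{w\in[-1,1]^d}\max_i\big|\langle\hat m_i,w\rangle-\hat b_i(\hat V_{h+1})\big|,\qquad\hat V_h=\max_aQ_h^{R,\hat w_h}(\cdot,a).\tag{3}$$

An empty maximum is zero. The planner returns the greedy policy. This is fitted Q-iteration in the features $\psi_h$, with a small linear program in place of least squares.

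## 5 Representation Learning by Two-Sample Testing

Fix a layer and transitions $(z_i,x_i')_{i\le n}$. We identify a function of $z$ with its vector of values on the sample. For $u\in\mathbb R^n$, let $\|u\|_{(k)}$ be the average of the $k$ largest $|u_i|$. Equivalently,

$$\|u\|_{(k)}=\max\{\langle s,u\rangle/k:\|s\|_\infty\le1,\ \|s\|_1\le k\}.$$

We use this norm because a policy agrees with about $k=n/K$ of the sampled actions. For $\phi\in\Phi_h$, define

$$L_\phi=\{\langle\phi,w\rangle:w\in\mathbb R^d\}\subseteq\mathbb R^n,\qquad \mathcal B_\phi=\Big\{s:\|s\|_\infty\le1,\ \|s\|_1\le k,\ \sum_is_i\phi(z_i)=0\Big\}.$$

> **Algorithm 2.** The input is a sample and a class $\mathcal V$, together with an $(\alpha,\beta)$-test for $\mathcal V$ that uses $m\le k/8$ samples.
>
> 1. Discard each $\phi$ for which $L_\phi$ does not contain the all-ones vector.
> 2. For each remaining $\phi$ and each $\phi'\in\Phi_h$, choose $d$ vectors in $\mathcal B_\phi$ whose images under $s\mapsto\frac1k\sum_is_i\phi'(z_i)$ form a barycentric spanner of the image of $\mathcal B_\phi$.
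> 3. For each chosen $s$, independently label transition $i$ with $y_i\in\{+,-,0\}$, where
> $$\Pr(y_i=\pm)=p_i^\pm:=\frac12\Big(\max\{\pm s_i,0\}+\frac{k-\|s\|_1}{2n}\Big).$$
> Shuffle the pairs $(y_i,x_i')$. Run the test on the first $m$ next states labeled $+$ and the first $m$ labeled $-$. Reject if there are too few.
> 4. Let $\bar\phi$ be any remaining $\phi$ all of whose tests accept, or an arbitrary feature if there is none.
> 5. Choose a barycentric spanner $\langle\bar\phi,w_1\rangle,\dots,\langle\bar\phi,w_d\rangle$ of the compact set
> $$\mathcal W=\{u\in L_{\bar\phi}:\|u-\mathrm{clip}_{[-1,1]}u\|_{(k)}\le d\alpha\}.$$
> Return $\bar\phi$ and $\psi=(\mathrm{clip}_{[-1,1]}\langle\bar\phi,w_j\rangle)_{j\le d}$.

The tests certify the span of $\bar\phi$ but say nothing about its scale. Step 5 produces bounded features that work with bounded weights.

**Theorem 1.** *Consider an MDP of rank $d$ under Assumption 1, and any reward class $\mathcal R$. Let $C_0$ be a sufficiently large absolute constant, and let the integer $k$ satisfy*

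$$k\ge\max\Big\{8\,\mathsf t_{\mathcal R}(\alpha,\beta),\ \frac{C_0\log(1/\beta)}{\alpha^2}\Big\},\qquad\beta=\Big(\frac{\delta}{12dHN|\Phi|^2}\Big)^2(Kk+1)^{-3d}.\tag{4}$$

*With probability at least $1-\delta$, both of the following hold.*

*(i) Algorithm 1 stops at Step 4 within $2NHKk=\tilde O(dH^2Kk)$ episodes. For every $h$ and every $v\in\mathcal V_{h+1}(\mathcal R,\psi_{h+1})$, some $w_v\in[-1,1]^d$ satisfies*

$$\|\langle\psi_h,w_v\rangle-T_hv\|_h\le\xi.\tag{5}$$

*In particular, $\bar\phi$ is $\varepsilon$-sufficient for all of $\mathcal R$.*

*(ii) Let $\mathcal R'\subseteq\mathcal R$ be fixed before the planning data are drawn. It may equal $\mathcal R$, and it may depend on the learned features. Suppose each $\mathcal V_h(\mathcal R',\psi_h)$ has a sup-norm $\xi/4$-cover of size $e^\ell$, and take $n_{\rm plan}=\lceil C_0(\ell+d^2\log(2dHJ/\delta))/\xi^2\rceil$. Then (3) returns an $\varepsilon$-optimal policy for every $R\in\mathcal R'$. The number of additional episodes is*

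$$\tilde O\left(\frac{H^5d^2\big(\ell+d^2\log(2/\delta)\big)}{\varepsilon^2}\right).\tag{6}$$

Majority voting gives $\mathsf t_{\mathcal R}(\alpha,\beta)\le C\,\mathsf t_{\mathcal R}(\alpha,1/3)\log(1/\beta)$. Whenever the testing complexity is finite, (4) therefore has a solution with $\log(1/\beta)=\tilde O(\iota)$, where

$$\iota=d+\log(|\Phi|/\delta).$$

In (1), the reward entropy is multiplied by $H^7d^3K^5/\eta_{\min}$. In (6) it is multiplied by $H^5d^2$, and neither $K$ nor $\Phi$ appears. The number of actions multiplies only the testing cost and the term in $\iota$.

## 6 Reward-Free Learning with Rich Reward Classes

Comparing empirical means on a cover is always a valid test. For finite $\mathcal R$, Hoeffding's inequality gives

$$\mathsf t_{\mathcal R}(\alpha,\beta)\le C\,\frac{\log|\mathcal R|+d\log(2d/\alpha)+\log(2/\beta)}{\alpha^2}.\tag{7}$$

With this test, Theorem 1 uses $\mathrm{poly}(d,H)\cdot\tilde O(K\log(|\Phi||\mathcal R|/\delta)/\varepsilon^2)$ episodes. That does not improve on RFOLIVE, whose powers of $d$ and $H$ are smaller. The gain comes from classes that have better tests.

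Suppose the rewards depend only on the state, with $R_h\in\mathcal G$. Each value function is then $R_h/H$ plus a function determined by $w$. Run a test for $\mathcal G$ alongside the empirical-mean test for the second summand, and reject if either rejects. This shows

$$\mathsf t_{\mathcal R}(\alpha,\beta)\le\max\Big\{\mathsf t(\mathcal G;\alpha/2,\beta/2),\ C\frac{d\log(2d/\alpha)+\log(2/\beta)}{\alpha^2}\Big\}.\tag{8}$$

For all $[0,1]$-valued functions on $S$ points, the distance in Definition 2 is total variation. Diakonikolas et al. (2021) prove that the testing complexity is then

$$\Theta\left(\frac{S^{2/3}\log^{1/3}(1/\beta)}{\alpha^{4/3}}+\frac{\sqrt{S\log(1/\beta)}+\log(1/\beta)}{\alpha^2}\right).\tag{9}$$

Substituting (9) and $\ell=\tilde O(S)$ into Theorem 1 gives our main application.

**Corollary 1.** *Let $|\mathcal X|=S$ and let $\mathcal R$ contain all rewards. A representation satisfying (5) is learned in*

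$$\mathrm{poly}(d,H)\cdot K\cdot\tilde O\left(\frac{S^{2/3}\iota^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{S\iota}+\iota}{\varepsilon^2}\right)$$

*episodes. Another $\tilde O(H^5d^2(S+d^2\log(2/\delta))/\varepsilon^2)$ episodes suffice to plan for all rewards simultaneously. If $\varepsilon\le S^{-1/4}$, the total is*

$$\mathrm{poly}(d,H)\cdot\tilde O\left(\frac{S+K\sqrt{S\iota}+K\iota}{\varepsilon^2}\right).$$

By (8), the same bounds hold on an arbitrary state space if the rewards are functions of a known attribute of the state that takes $S$ values.

In continuous spaces, testing improves the exponent of $1/\varepsilon$. We use two known bounds at constant confidence on $[0,1]^p$, with $p$ fixed.

- For 1-Lipschitz functions and $p\ge6$, we have $\mathsf t=\tilde\Theta(\alpha^{-2p/3})$ (Do Ba et al., 2011).
- For all bounded functions, when $\mathcal P$ consists of the densities in a Hölder ball of smoothness $s$, we have $\mathsf t=O(\alpha^{-2-p/(2s)})$ (Arias-Castro et al., 2018). Their result is for $L_2$ separation, which total variation separation implies.

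**Corollary 2.** *For fixed $d$ and $H$, a representation satisfying (5) is learned in $\tilde O(K\iota\,\varepsilon^{-2p/3})$ episodes for all 1-Lipschitz state rewards when $p\ge6$. With Hölder transition densities, it is learned in $\tilde O(K\iota\,\varepsilon^{-2-p/(2s)})$ episodes for all rewards.*

The corresponding rates for estimating a single next-state distribution are $\varepsilon^{-p}$ and $\varepsilon^{-2-p/s}$.

## 7 Lower Bounds

The reduction to testing has a converse for every class of state rewards.

**Theorem 2.** *Fix a class $\mathcal G$ of $[0,1]$-valued functions, a convex set $\mathcal P$, and $M\ge3$. Let $\mathcal R=\{(0,u):u\in\mathcal G\}$. There is a feature class with $|\Phi|=M$ and $d=K=H=2$ for which the following holds. Any algorithm that returns an $\varepsilon$-sufficient $\bar\phi$ with probability $1-\delta$, in every realizable MDP with transitions in $\mathcal P$, needs at least*

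$$\mathsf t\big(\mathcal G;3\varepsilon,\max\{\delta,1/M\}\big)$$

*episodes.*

Together with (8), Theorems 1 and 2 bound the cost of representation learning above and below by the testing complexity of $\mathcal G$. In particular, the exponent $2/3$ of $S$ in Corollary 1 and the exponent $2p/3$ in Corollary 2 are optimal. Letting $S\to\infty$ in (9) also shows that no model-free algorithm can select features for all rewards on an infinite state space with a finite sample bound.

The next bound applies to every reward-free algorithm, whether or not it selects features.

**Theorem 3.** *Let $S\ge2$, $K\ge3$ and $\varepsilon\le c$. There is a feature class with $d=3$, $H=2$ and $|\Phi|=K-1$, on $S+2$ states, for which the following holds. Any algorithm that, with probability $9/10$ in every realizable MDP, provides $\varepsilon$-optimal policies for all state rewards simultaneously needs at least $c(S+K\sqrt S)/\varepsilon^2$ episodes.*

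## 8 Proofs

### 8.1 Proof Outline

The test expects i.i.d. samples. The labels in Algorithm 2 depend on all the $z_i$, and given the $z_i$, the labeled next states are not identically distributed. Lemma 1 shows that low rank makes a random shuffle an adequate substitute, at a cost of $n^{O(d)}$ in the confidence level. Lemma 2 turns accepted tests into approximation of backups under the current data distribution. Lemma 3 extends this to all policies, and Section 8.4 deduces the planning guarantee.

Put $\delta'=\delta/(6NH)$. Condition (4) implies

$$\log(1/\beta)\ge\log(|\Phi|/\delta')+3d\log(n+1),\qquad n\ge\frac{C_0K\log(1/\beta)}{\alpha^2}\ge\frac{C_0\log(1/\beta)}\zeta.\tag{10}$$

### 8.2 Proofs for Representation Learning

**Lemma 1.** *Let $P_1,\dots,P_n$ be probability measures whose linear span has dimension at most $r$, and let $\bar P$ be their average. Let $\mathbb P$ be the law of a uniform shuffle of independent draws from $P_1,\dots,P_n$, and let $\mathbb Q=\bar P^{\otimes n}$. Every $[0,1]$-valued function $F$ satisfies*

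$$\mathbb E_{\mathbb P}F\le\sqrt{(n+1)^r\,\mathbb E_{\mathbb Q}F}.$$

*Proof.* Put $p_i=dP_i/d\bar P$ and $G_{ij}=\int p_ip_j\,d\bar P$. The matrix $G$ is positive semidefinite with rank at most $r$. Its entries are nonnegative and its rows sum to $n$, so its eigenvalues are at most $n$.

The likelihood ratio $d\mathbb P/d\mathbb Q$ equals $\frac1{n!}\sum_\tau\prod_ip_{\tau(i)}(y_i)$, where $\tau$ ranges over permutations. Its second moment under $\mathbb Q$ is $\mathrm{per}(G)/n!$.

Let $Z$ be a circular complex Gaussian vector with covariance $G$. Wick's formula and the AM–GM inequality give

$$\mathrm{per}(G)=\mathbb E\prod_i|Z_i|^2\le\mathbb E\big(\|Z\|_2^2/n\big)^n\le\frac{(n+r-1)!}{(r-1)!}.$$

The last step holds because $\|Z\|_2^2/n$ is dominated by a sum of $r$ independent standard exponentials. The second moment is thus at most $\binom{n+r-1}{r-1}\le(n+1)^r$. Cauchy–Schwarz and $F^2\le F$ finish the proof. ∎

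**Lemma 2.** *Fix $q$ and a class $\mathcal V$ of $[0,1]$-valued functions with $\mathsf t(\mathcal V;\alpha,\beta)\le k/8$. Run Algorithm 2 on $n$ transitions from $\rho=q\times\mathrm{unif}(\mathcal A)$. With probability at least $1-2\delta'$, every $v\in\mathcal V$ has a $w_v\in[-1,1]^d$ with $[\langle\psi,w_v\rangle-Tv]_q\le\lambda$.*

*Proof.* **The tests are valid.** Condition on $z_1,\dots,z_n$. This fixes all vectors chosen in Step 2. Consider one of them, $s\in\mathcal B_\phi$. By Step 1, $\sum_is_i=0$. Hence $\sum_ip_i^+=\sum_ip_i^-=k/4$. Also $p_i^++p_i^-\le1$, so the labels are well defined. Put

$$P_\pm=\frac4k\sum_ip_i^\pm T(\cdot\mid z_i)\in\mathcal P,\qquad\text{so that}\qquad P_+-P_-=\frac2k\sum_is_iT(\cdot\mid z_i).\tag{11}$$

Say that the test errs if it rejects when $P_+=P_-$, or accepts when $\sup_{v\in\mathcal V}|P_+v-P_-v|\ge\alpha$.

The pairs $(y_i,x_i')$ are independent, and their laws span a space of dimension at most $3d$. Under the average of these laws, each of the labels $\pm$ has probability $k/(4n)$, and the next state given that label has law $P_\pm$.

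If the pairs were i.i.d. from this average, both labels would occur at least $k/8$ times, except with probability $2e^{-k/32}\le2\beta$. The test would then err with probability at most $3\beta$ in total. By Lemma 1, the actual error probability is at most

$$\sqrt{3\beta(n+1)^{3d}}\le\frac{\delta'}{d|\Phi|^2}.$$

There are at most $d|\Phi|^2$ tests, so with probability $1-\delta'$ none errs. Assume this from now on.

**The true feature survives.** The function $1=T1$ is linear in $\phi^*$, so $\phi^*$ passes Step 1. For $s\in\mathcal B_{\phi^*}$,

$$\sum_is_iT(\cdot\mid z_i)=\Big\langle\sum_is_i\phi^*(z_i),\mu^*\Big\rangle=0.$$

By (11), all tests of $\phi^*$ accept.

**Any survivor fits the backups on the sample.** Fix $v\in\mathcal V$. The $d$ tests for the pair $(\bar\phi,\phi^*)$ accepted, so (11) gives $|\langle s,Tv\rangle|/k\le\alpha$ for those $d$ vectors. The quantity $\langle s,Tv\rangle/k$ is a linear function of $\frac1k\sum_is_i\phi^*(z_i)$. By the spanner property, it is at most $d\alpha$ for every $s\in\mathcal B_{\bar\phi}$. Linear programming duality now gives

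$$\min_{u\in L_{\bar\phi}}\|Tv-u\|_{(k)}=\max_{s\in\mathcal B_{\bar\phi}}\frac{\langle s,Tv\rangle}k\le d\alpha.$$

Since $Tv$ takes values in $[0,1]$, a minimizer $u$ belongs to $\mathcal W$. Let $w_v\in[-1,1]^d$ be its coefficients in the spanner of Step 5. Clipping changes each spanner element by at most $d\alpha$ in norm. Therefore $g_v=\langle\psi,w_v\rangle-Tv$ satisfies

$$\|g_v\|_{(k)}\le d\alpha+d^2\alpha\le\tau:=2d^2\alpha.$$

Only the $k$ largest entries of $|g_v|$ can exceed $\tau$, and their sum is at most $k\tau$. The sample mean of $(|g_v|-\tau)_+$ is thus at most $\tau/K$.

**The fit generalizes.** We use two results of Haussler (1992).

- A class of $[-1,1]$-valued functions with pseudo-dimension at most $d$ has $L_1$ covers of size $(C/\gamma)^{2d}$ at scale $\gamma\le1$, under every distribution.
- If a class of $[0,b]$-valued functions has $L_1$ covers of size $\mathcal N$ at scale $c\nu$ under every distribution, then all its members satisfy $\mathbb EF\le2\hat{\mathbb E}F+\nu$, except with probability $4\mathcal Ne^{-c\nu n/b}$.

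For fixed $\phi$, clipped linear functions have pseudo-dimension at most $d$, without any bound on the weights. Each $(|g_v|-\tau)_+$ is a Lipschitz function of $d+1$ such functions and of $w_v$. It therefore belongs to a class, fixed before sampling, with covers of size $|\Phi|(Cd/\gamma)^{Cd^2}$.

Take $b=2d$ and $\nu=\tau/K$. Then $\nu n/b=d\alpha k$ and $\log\mathcal N\le\log|\Phi|+Cd^2\log(CK/\alpha)$. By (10), the failure probability is at most $\delta'$. Outside this event,

$$[g_v]_q\le\tau+K\,\mathbb E_\rho(|g_v|-\tau)_+\le4\tau=\lambda.\qquad∎$$

### 8.3 Proofs for Exploration

**Lemma 3.** *With probability at least $1-\delta/2$, Algorithm 1 stops at Step 4 within $N$ rounds, (5) holds, and every $g\in\mathcal E_h$ satisfies*

$$\|g\|_h-\xi\le U_h(g)\le\mathbb E_{\pi_g}|g(z_h)|+\xi.\tag{12}$$

*Proof.* **Concentration.** In Step 2, the class $\mathcal V_{h+1}$ is fixed before the layer-$h$ sample is drawn, so Lemma 2 applies.

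In Step 3, the $\psi_h$ are fixed. The classes $\mathcal F_j$, $\mathcal E_j$ and the possible functions $V_j$ have sup-norm $c\zeta$-covers of logarithmic size $O(\log|\Phi|+d\log(d/\zeta))$. The variable

$$(f(z)-V(x'))^2-(T_jV(z)-V(x'))^2$$

is bounded by 1 in absolute value. Its mean is $\Delta=\mathbb E_{\rho_j}(f-T_jV)^2$ and its variance is at most $4\Delta$. Bernstein's and Hoeffding's inequalities, with (10), give the following at each layer with probability $1-\delta'$, uniformly over these classes:

$$|\mathcal L_j(f,V)-\mathcal L_j(T_jV,V)-\Delta|\le\frac\Delta2+\zeta,\qquad|\hat{\mathbb E}_jV_j-\mathbb E_{q_j}V_j|\le\frac\lambda{3d}.\tag{13}$$

All of these events hold in all rounds with probability $1-3NH\delta'=1-\delta/2$. In particular, $[g]_{q_h}\le\lambda$ implies that $g$ is small, and every small $g$ has $[g]_{q_h}\le3\lambda$.

**Optimism.** The exact backups $f_j=T_jV_{j+1}$ lie in $\mathcal F_j$ and form a chain by (13). For this chain, $3d\,\mathbb EV_0=\|g\|_h$. Hence

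$$\|g\|_h\le U_h(g)+\lambda.\tag{14}$$

For any chain, put $e_j=f_j-T_jV_{j+1}\in\mathcal E_j$. By (13), $\mathbb E_{\rho_j}e_j^2\le4\zeta$, so $[e_j]_{q_j}\le2\sqrt{K\zeta}=\lambda/(3d)$. Telescoping along $\pi_g$ for the maximizing chain gives

$$U_h(g)\le\mathbb E_{\pi_g}|g(z_h)|+3d\sum_{j<h}\mathbb E_{\pi_g}|e_j(z_j)|+\lambda.\tag{15}$$

**Progress.** Suppose a small $g$ has $U_h(g)>\omega$. Put $\Gamma_h=\max_a|g(\cdot,a)|$ and $\Gamma_j=3d\max_a|e_j(\cdot,a)|$ for $j<h$. These functions take values in $[0,3d]$ and satisfy $\mathbb E_{q_j}\Gamma_j\le3\lambda$. By (15), some $j$ has

$$\mathbb E_{\pi_g}\Gamma_j(x_j)>(\omega-\lambda)/H\ge6N\lambda.$$

Here $j\ge1$, because all policies share the initial distribution. Write $T_{j-1}\Gamma_j=\langle\phi_{j-1}^*,\theta\rangle$ with $\|\theta\|_2\le3d^{3/2}$. Define

$$m_j^\pi=\mathbb E_\pi\phi_{j-1}^*(z_{j-1}),\qquad\kappa=\frac{N\lambda}{d^{3/2}}=\frac{\omega}{7Hd^{3/2}},\qquad\Lambda_j=\kappa^2I+\sum_{\pi\in\Pi}m_j^\pi(m_j^\pi)^\top.$$

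Since $\langle m_j^\pi,\theta\rangle=\mathbb E_\pi\Gamma_j\ge0$ and $|\Pi|\le N$,

$$\|\theta\|_{\Lambda_j}\le\kappa\|\theta\|_2+|\Pi|\,\mathbb E_{q_j}\Gamma_j\le6N\lambda.$$

Cauchy–Schwarz gives $\|m_j^{\pi_g}\|_{\Lambda_j^{-1}}\ge1$, so appending $\pi_g$ at least doubles $\det\Lambda_j$. The other determinants do not decrease. After $N$ additions we would have $2^N\le(1+(N+1)/\kappa^2)^{dH}$, contrary to the choice of $N$.

**Termination.** In the last round, (14) shows that every $g\in\mathcal E_h$ with $[g]_{q_h}\le\lambda$ has $\|g\|_h\le\omega+\lambda\le2\omega$. Applying this to the residuals of Lemma 2 proves (5). Applying it to each $e_j$ bounds the last two terms of (15) by $6dH\omega+\lambda\le\xi$. Together with (14), this proves (12). ∎

### 8.4 Proofs for Downstream Tasks

We use the following standard lemma (see Xie and Jiang, 2020).

**Lemma 4.** *Given rewards $r_h$ and functions $Q_h$, let $V_h=\max_aQ_h(\cdot,a)$, $V_H=0$ and $e_h=Q_h-r_h-T_hV_{h+1}$. The greedy policy is suboptimal by at most $2\sum_h\|e_h\|_h$.*

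*Proof.* For every $\pi$, telescoping gives $\mathbb EV_0-\mathbb E_\pi\sum_hr_h\ge\sum_h\mathbb E_\pi e_h$, with equality for the greedy policy. Subtract the two relations. ∎

**Proof of Theorem 1.** Work on the event of Lemma 3. Each round uses $2Hn$ episodes, which gives the count in (i).

For $v\in\mathcal V_{h+1}$, the backup $T_hv$ lies in the clipping interval of $Q_h^{R,w}$, so clipping cannot increase an approximation error. For any $R\in\mathcal R$, choose weights backwards according to (5). Lemma 4 with $r=R/H$ shows that the greedy policy is $2H^2\xi$-optimal for $R$. This proves (i).

For (ii), fix a layer. Let $m_i$ and $b_i(v)$ be the expectations of $\hat m_i$ and $\hat b_i(v)$, given everything before batch $i$. Apply Hoeffding's inequality to each coordinate and to each element of the cover. With probability $1-\delta/2$, all of the at most $HJ$ batches satisfy

$$\|\hat m_i-m_i\|_\infty\le\frac\xi{2d},\qquad\sup_{v\in\mathcal V_{h+1}(\mathcal R',\psi_{h+1})}|\hat b_i(v)-b_i(v)|\le\xi.\tag{16}$$

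Suppose $w$ triggers batch $i$ in (2). Then $w\ne0$ by (12). Moreover, (12) and (16) give

$$\langle\hat m_i,w\rangle\ge U_h(\langle\psi_h,w\rangle)-2\xi\ge\|w\|_\Sigma.$$

Thus each batch at least doubles $\det\Sigma$. Since $\|\hat m_i\|_2^2\le d$, drawing $J$ batches would imply $2^J\le(1+4dJ/\xi^2)^d$, contrary to the choice of $J$. Collection therefore ends because (2) has no solution. By (12),

$$\|\langle\psi_h,w\rangle\|_h\le\|w\|_\Sigma+3\xi\qquad\text{for all }w\in[-2,2]^d.\tag{17}$$

Now fix $R\in\mathcal R'$ and put $v=\hat V_{h+1}$. By (5) and (16), the objective in (3) is at most $3\xi$ at $w_v$, and hence also at $\hat w_h$. It follows that $|\langle\hat m_i,\hat w_h-w_v\rangle|\le6\xi$ for all $i$, so $\|\hat w_h-w_v\|_\Sigma\le(1+6\sqrt J)\xi$. Combining (5) and (17),

$$\|\langle\psi_h,\hat w_h\rangle-T_hv\|_h\le(6\sqrt J+5)\xi\le\frac{\varepsilon}{2H^2}.$$

By Lemma 4, the returned policy is $\varepsilon/H$-optimal for $R/H$, and so $\varepsilon$-optimal for $R$. At most $HJn_{\rm plan}$ episodes were used, which is (6). ∎

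### 8.5 Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $x_0$ be uniform on $O(\log M)$ additional states. A random choice and Hoeffding's inequality provide functions $\chi_1,\dots,\chi_M$ from these states to $\{\pm1\}$ with

$$|\mathbb E\chi_j|\le1/4,\qquad|\mathbb E\chi_j\chi_{j'}|\le1/4\quad(j\ne j').$$

The actions are $\pm1$. Let $\phi_j(x,a)=e_1$ if $a=\chi_j(x)$, and $e_2$ otherwise. For $P,Q\in\mathcal P$, the MDP with index $j$ has $\phi_0^*=\phi_j$ and $\mu_0^*=(P,Q)$. Its last transition is a fixed member of $\mathcal P$, with a constant feature. Definition 1 holds.

Given an algorithm that uses $m$ episodes, we build a test. Draw $j$ uniformly, simulate the algorithm using $m$ samples from each of $P$ and $Q$, and reject exactly when it returns $\phi_j$.

If $P=Q$, the MDP does not depend on $j$, so the test rejects with probability at most $1/M$.

Suppose instead that $|Pu-Qu|\ge3\varepsilon$ for some $u\in\mathcal G$. The value of a policy for the reward $(0,u)$ is

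$$\frac{Pu+Qu}2+\frac{Pu-Qu}2\,\mathbb E[a_0\chi_j(x_0)].$$

A policy that sees only $\phi_{j'}$, with $j'\ne j$, has $\mathbb E[a_0\mid x_0]=b_0+b_1\chi_{j'}(x_0)$ for some $|b_0|+|b_1|\le1$. Hence $|\mathbb E[a_0\chi_j]|\le1/4$, and the policy is suboptimal by at least $9\varepsilon/8$. Only $\phi_j$ is $\varepsilon$-sufficient, so the test rejects with probability at least $1-\delta$. ∎

**Proof of Theorem 3.** There is one initial state. Action $K$ leads to a state $\star$. One action $j<K$ leads to a distribution $Q$ on $\{1,\dots,S\}$, and the remaining actions lead to the uniform distribution $P$. The last transition goes to $\star$. The features indicate which of the three kinds of action was taken, so $d=3$ and $|\Phi|=K-1$.

For $u\in[0,1]^S$ and $t\in[0,1]$, give reward $u/2$ on $\{1,\dots,S\}$ and reward $t$ at $\star$. Put $F(u)=\max\{Pu,Qu\}$. An $\varepsilon$-optimal policy plays action $K$ with probability at least $2/3$ if $t\ge F(u)/2+3\varepsilon$, and at most $1/3$ if $t\le F(u)/2-3\varepsilon$.

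Let $\hat F(u)$ be twice the infimum of the $t$ for which the returned policy plays $K$ with probability above $1/2$. Whenever the algorithm succeeds,

$$|\hat F(u)-F(u)|\le6\varepsilon\qquad\text{for all }u.$$

Let $m$ be the number of episodes. Since $Qu=F(u)+1-F(1-u)-Pu$, we obtain every $Qu$ to within $12\varepsilon$. Any distribution consistent with these estimates is within $24\varepsilon$ of $Q$ in total variation. Learning $Q$ to this accuracy takes $\Omega(S/\varepsilon^2)$ samples (see Canonne, 2020), so $m\ge cS/\varepsilon^2$.

For the other term, note that the MDP does not depend on $j$ when $Q=P$. Fix an action $j<K$ that is played at most $m/(K-1)$ times in expectation in that MDP. To test whether an unknown $Q$ is uniform, simulate the algorithm with $Q$ placed at action $j$. Reject if it requests more than $10m/(K-1)$ samples from $Q$, or if $\hat F(u)>Pu+6\varepsilon$ for some $u$.

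If $Q=P$, the test accepts with probability at least $4/5$ by Markov's inequality. If the total variation distance exceeds $12\varepsilon$, it rejects with probability at least $9/10$. Such a test needs $\Omega(\sqrt S/\varepsilon^2)$ samples (Paninski, 2008). Therefore $m\ge cK\sqrt S/\varepsilon^2$. ∎

## 9 Conclusion

In a low-rank MDP, the cost of choosing features for a class of state rewards is governed by two-sample testing against that class. The larger cost of estimation can be postponed until the features are known, when it no longer depends on the number of actions.

Three gaps remain. The powers of $d$ and $H$ in the testing term are large. Our bounds for planning with all rewards need not match when $\varepsilon>S^{-1/4}$. Finally, Algorithm 1 searches over confidence sets and over pairs of features, and we do not know whether an oracle-efficient method attains the same rates.
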